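# On the size of solution sets and the sample complexity of stochastic vector variational inequality problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, the solution set of a vector variational inequality with $m$ continuous, strongly monotone criteria is compared with the convex hull of $m$ points. We prove a volume inequality for a union of balls centered at the solutions, and equality is attained by convex hulls for every $m$. It follows that, if the criteria have modulus $\mu$ and are bounded by $M$, then the solution set has Gaussian width at most $2(M/\mu)\sqrt{\log m}$, in every dimension and without any Lipschitz condition. A companion inequality with the optimal constant is proved for proximal steps of bounded, merely monotone criteria. Then the sample average approximation with $N$ samples is analyzed for problems with strongly monotone realizations and a square-integrable bound. The dimension-free rate $\sqrt{\log m/N}$ is obtained for the selection of weights, for the minimization of the expected squared distance residual and, when the noise is Lipschitz continuous, for all solutions of the expected value formulation simultaneously. In the first and last cases, no estimator has a better dependence on $m$ and $N$.

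**Keywords:** Stochastic vector variational inequality; Monotone mapping; Gaussian width; Sample average approximation; Sample complexity

## 1 Introduction

Vector variational inequalities (VVIs), introduced by Giannessi [10], describe equilibria that are judged by several criteria, and they include the optimality conditions of vector optimization [14]. A VVI usually has a whole set of solutions. When its data are random and are replaced by a sample, the number of observations needed depends on the size of this set.

Let $K\subseteq\mathbb R^n$ be nonempty, closed and convex. Given continuous criteria $F_1,\dots,F_m:K\to\mathbb R^n$ with $m\ge2$, the VVI asks for $x\in K$ with

$$\big(\langle F_1(x),y-x\rangle,\dots,\langle F_m(x),y-x\rangle\big)\notin-\operatorname{int}\mathbb R^m_+,\quad\forall y\in K.\tag{1}$$

Let $\Lambda$ be the unit simplex of $\mathbb R^m$ and $F_\lambda:=\sum_j\lambda_jF_j$. By separation [14], $x$ solves (1) if and only if, for some $\lambda\in\Lambda$, it solves the scalar problem $\mathrm{VI}(K,F_\lambda)$, that is, $\langle F_\lambda(x),y-x\rangle\ge0$ for all $y\in K$. For strongly monotone criteria the scalar problem has a unique solution $x(\lambda)$, and the solution set of (1) is $S=\{x(\lambda):\lambda\in\Lambda\}$. Three cases are of interest here.

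(i) If $F_j(x)=x-a_j$ with $a_j\in K$, then $S$ is the convex hull of $a_1,\dots,a_m$.

(ii) If $F_j=\nabla f_j$ with $f_j$ strongly convex, then $S$ is the Pareto set of $f_1,\dots,f_m$.

(iii) If $F_j=F_j(\cdot,\xi)$ depends on a random vector $\xi$, then (1) is a stochastic VVI (SVVI). One then minimizes an expected residual, or replaces the criteria by their means. The latter is the expected value (EV) formulation.

Zhao et al. [28] introduced an expected residual model for the SVVI. Dong–Tang–Qiu [6] gave an unconstrained version based on the D-gap function, proved the consistency of its sample average approximation (SAA), and showed that the EV solution set is compact. They asked for the sample complexity and the convergence rate of their SAA approach.

For stochastic vector optimization, convergence of SAA was studied by Fliege–Xu [9] and Bonnel–Collonge [4]. Finite-sample results have been derived from coverings of the decision space [15], from uniform convergence assumed for each objective [19], and from parametric structure [25]. A logarithmic dependence on $m$ is known for finite Markov decision processes [24]. For a single strongly convex objective, stability gives a dimension-free rate although uniform convergence on $K$ fails [18]; see [27] for variational inequalities. That argument treats one weight at a time.

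Uniform laws of large numbers for Lipschitz functions on a bounded set $T\subset\mathbb R^n$ are controlled by its Gaussian width

$$w(T):=\mathbb E\sup_{x\in T}\langle\gamma,x\rangle,$$

where $\gamma$ is a standard Gaussian vector. In case (i) the supremum is attained at a vertex, so that $w(S)\le\max_j\|a_j\|\sqrt{2\log m}$. In general $S$ is curved and need not lie in the convex hull of the solutions for the individual criteria. Its topology has been studied [11, 14], but we know of no comparable estimate of its width, even in case (ii).

We show that the estimate for convex hulls holds in general. If the criteria are strongly monotone with modulus $\mu$ and $\|F_j\|\le M$ on $K$, then

$$w(S)\le\frac{2M}{\mu}\sqrt{\log m}.\tag{2}$$

The bound involves neither the dimension, nor the shape of $K$, nor a Lipschitz constant. It follows from a volume inequality that is sharp for every $m$. Since (2) is dimension-free, it can be applied to all sampled scenarios at once. This gives SAA rates for an unconstrained expected residual model. We also obtain rates for the EV formulation with Lipschitz noise. Our residual is the squared distance to the scenario solution; the exact minimization of the expected D-gap function of [6] is not treated.

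The paper is organized as follows. Section 2 contains the assumptions and some known tools. In Sect. 3, we prove the volume inequality, the bound (2), and a counterpart for merely monotone criteria. In Sect. 4, we analyze SAA for the selection of weights and for the expected residual. Section 5 treats the EV formulation and gives a lower bound.

## 2 Preliminaries

We write $\mathbb B$ for the Euclidean unit ball, $e_j$ for the coordinate vectors, and $C$ for absolute constants. The width $w$ is invariant under translations and under taking convex hulls, and $w(T)$ is the supremum of the widths of the finite subsets of $T$.

**Definition 1** A mapping $G:T\to\mathbb R^n$ is *$\mu$-strongly monotone* on $T\subseteq\mathbb R^n$ if

$$\langle G(x)-G(y),x-y\rangle\ge\mu\|x-y\|^2,\quad\forall x,y\in T.$$

It is *monotone* if this holds with $\mu=0$.

In Sects. 4 and 5, $K$ is compact, $F_j(x,\xi)$ is continuous in $x$ and measurable in $\xi$, and $\bar F_j(x):=\mathbb E[F_j(x,\xi)]$. The sample $\xi_1,\dots,\xi_N$ consists of independent copies of $\xi$. The following assumptions, each for all $j$ and $\xi$, will be used there.

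(a) $F_j(\cdot,\xi)$ is $\mu$-strongly monotone on $K$, where $\mu>0$.

(b) $\|F_j(x,\xi)\|\le\kappa(\xi)$ for all $x\in K$, where $\mathbb E[\kappa^2(\xi)]\le M^2$.

(c) The noise $F_j(\cdot,\xi)-\bar F_j$ is Lipschitz continuous on $K$ with constant $L(\xi)$, where $\mathbb E[L^2(\xi)]\le L^2$.

Assumption (c) does not require the mean mappings to be Lipschitz continuous.

**Lemma 1** *Let $G'$ be continuous and $\mu$-strongly monotone on $K$ with $\mu>0$. Then $\mathrm{VI}(K,G')$ has a unique solution $x'$, and $\mu\|x-x'\|\le\|G'(x)\|$ for all $x\in K$. If $x$ solves $\mathrm{VI}(K,G)$, then $\mu\|x-x'\|\le\|G'(x)-G(x)\|$.*

*Proof* Existence and uniqueness are given by [8, Theorem 2.3.3]. Moreover,

$$\mu\|x-x'\|^2\le\langle G'(x)-G'(x'),x-x'\rangle\le\langle G'(x),x-x'\rangle.$$

If $x$ solves $\mathrm{VI}(K,G)$, then also $\langle G(x),x-x'\rangle\le0$. Both estimates follow. □

In particular, solutions depend continuously on the weights and on the mappings. This gives the measurability and the existence of minimizers used below. Minimizers of SAA problems are always chosen measurably.

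**Lemma 2** ([13, 22]) *Let $T\subset\mathbb R^d$ be compact, and let $\gamma_1,\gamma_2,\dots$ be independent standard Gaussian variables, independent of the sample.*

(i) *(Sudakov–Fernique) If $\Phi:T\to\mathbb R^N$ is $1$-Lipschitz, then $w(\Phi(T))\le w(T)$.*

(ii) *If $\mathbb Ee^{\tau Z_j}\le e^{\tau^2A^2/2}$ for all $\tau>0$ and $j\le m$, then $\mathbb P(Z_j\ge t)\le e^{-t^2/(2A^2)}$ for $t>0$, and $\mathbb E\max_jZ_j\le A\sqrt{2\log m}$. The hypothesis holds for centered $A$-Lipschitz functions of a standard Gaussian vector.*

(iii) *(Talagrand) If a real process $(Y_t)_{t\in T}$ has continuous paths and $\mathbb P(|Y_t-Y_{t'}|>sB\|t-t'\|)\le2e^{-s^2/8}$ for all $s>0$, then $\mathbb E\sup_{t,t'}|Y_t-Y_{t'}|\le CB\,w(T)$.*

(iv) *(Symmetrization) For integrable vector-valued functions $f_t$ depending continuously on $t$,*

$$\mathbb E\sup_t\Big\|\mathbb Ef_t(\xi)-\frac1N\sum_if_t(\xi_i)\Big\|\le\frac{\sqrt{2\pi}}N\,\mathbb E\sup_t\Big\|\sum_i\gamma_if_t(\xi_i)\Big\|.$$

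*For real-valued functions, this also holds with both norms removed.*

**Lemma 3** *Let $T$ be compact, and let $f_{ij}:T\to\mathbb R^n$ $(i\le N,\ j\le q)$ satisfy, for all $j,t,t'$,*

$$\sum_i\|f_{ij}(t)\|^2\le A^2,\qquad\sum_i\|f_{ij}(t)-f_{ij}(t')\|^2\le B^2\|t-t'\|^2.$$

*Then*

$$\mathbb E\max_j\sup_{t\in T}\Big\|\sum_i\gamma_if_{ij}(t)\Big\|\le A\big(1+\sqrt{2\log q}\big)+CB\,w(T).$$

*Proof* Fix $j$ and put $Y_t=\|\sum_i\gamma_if_{ij}(t)\|$. Then $|Y_t-Y_{t'}|\le\|\sum_i\gamma_i(f_{ij}(t)-f_{ij}(t'))\|$. The mean of the right-hand side and its Lipschitz constant in $\gamma$ are both at most $B\|t-t'\|$. By Lemma 2(ii), the hypothesis of Lemma 2(iii) holds. Since $\mathbb EY_t\le A$, we get $\mathbb E\sup_tY_t\le A+CBw(T)$. Finally, $\sup_tY_t$ is $A$-Lipschitz in $\gamma$, and Lemma 2(ii) bounds the maximum over $j$. □

## 3 Properties of the solution set

In this section the criteria are deterministic. The starting point is that the cells of a power diagram remain disjoint when they are translated by a monotone mapping.

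**Lemma 4** *Let $T\subset\mathbb R^n$ be finite and $c:T\to\mathbb R$. Let $X(y)$ be the maximizer of $\langle y,x\rangle-c(x)$ over $x\in T$, which is unique for almost every $y$. If $b:T\to\mathbb R^n$ is monotone, then for every measurable $\phi\ge0$,*

$$\int_{\mathbb R^n}\phi\big(y+b(X(y))\big)\,dy\le\int_{\mathbb R^n}\phi(y)\,dy.\tag{3}$$

*Proof* Let $V_x$ be the open set of those $y$ for which $x$ is the unique maximizer. These sets cover $\mathbb R^n$ up to finitely many hyperplanes. If $x\ne x'$, $y\in V_x$ and $y'\in V_{x'}$, then

$$\langle y,x-x'\rangle>c(x)-c(x')>\langle y',x-x'\rangle.$$

Together with monotonicity, this gives

$$\big\langle(y+b(x))-(y'+b(x')),\,x-x'\big\rangle>0.$$

Hence the sets $V_x+b(x)$ are pairwise disjoint. The left-hand side of (3) equals $\sum_x\int_{V_x+b(x)}\phi$, and (3) follows. □

*Remark 1* Power diagrams are a standard tool for volumes of unions of balls [3]. Related changes of variables appear in the theory of monotone shifts of Gaussian measures [21] and in Kolesnikov's transportation inequality [12]. In Lemma 4 the shift $b\circ X$ is a composition of two monotone mappings and need not itself be monotone.

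For strongly monotone criteria, we measure their disagreement at $x(\lambda)$ by

$$v(\lambda):=\sum_{j=1}^m\lambda_j\big\|F_j(x(\lambda))-F_\lambda(x(\lambda))\big\|^2.$$

**Theorem 1** *Let $F_1,\dots,F_m$ be continuous and $\mu$-strongly monotone on $K$, with $\mu>0$. Then, for every $r>0$,*

$$\operatorname{vol}\Big(\bigcup_{\lambda\in\Lambda}\Big\{y\in\mathbb R^n:\|y-x(\lambda)\|^2+\frac{v(\lambda)}{\mu^2}<r^2\Big\}\Big)\le m\operatorname{vol}(r\mathbb B).\tag{4}$$

*Equality holds if $F_j(x)=\mu(x-a_j)$, where the points $a_j\in K$ have mutual distances at least $2r$.*

*Proof* The sets in the union are open, so every compact subset of the union is covered by finitely many of them. It therefore suffices to treat finitely many weights. Among weights with the same solution, we keep one with the smallest value of $v$. Thus we have a finite set $T\subset S$ and, for each $x\in T$, a weight $\lambda^x$ with $x=x(\lambda^x)$. Denote the corresponding union by $E$.

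For $x\in T$, define

$$\nu(x):=-F_{\lambda^x}(x),\qquad b_j(x):=\frac{F_j(x)+\nu(x)}{\mu}-x.$$

The variational inequalities at $x$ and $x'$ give $\langle\nu(x),x-x'\rangle\ge0$ and $\langle\nu(x'),x'-x\rangle\ge0$. Hence $\nu$ is monotone on $T$. Since $x\mapsto F_j(x)/\mu-x$ is monotone, so is every $b_j$.

The vectors $F_j(x)+\nu(x)$ have mean zero with respect to $\lambda^x$. Therefore, for all $y\in\mathbb R^n$,

$$\sum_j\lambda^x_j\|y+b_j(x)\|^2=\|y-x\|^2+\frac{v(\lambda^x)}{\mu^2}.\tag{5}$$

Let $X(y)$ minimize the right-hand side of (5) over $x\in T$. This is the mapping of Lemma 4 with $c(x)=(\|x\|^2+v(\lambda^x)/\mu^2)/2$. If $y\in E$, then the minimum is less than $r^2$, so $\|y+b_j(X(y))\|<r$ for some $j$. Applying (3) to each $b_j$, with $\phi$ the indicator function of $r\mathbb B$, we obtain

$$\operatorname{vol}(E)\le\sum_{j=1}^m\operatorname{vol}\{y:\|y+b_j(X(y))\|<r\}\le m\operatorname{vol}(r\mathbb B).$$

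If $F_j(x)=\mu(x-a_j)$, then $\|y-x(\lambda)\|^2+v(\lambda)/\mu^2=\sum_j\lambda_j\|y-a_j\|^2$. The set in (4) is then the union of the open balls of radius $r$ centered at the $a_j$. This proves the last assertion. □

Theorem 1 is reminiscent of Elekes' covering of a convex hull by $m$ balls [7]. In the nonlinear case, the set is cut into pieces which are translated into $m$ balls. To pass from volume to width, we use the Gaussian representation of the Wills functional, following Vitale [23].

**Theorem 2** *Under the assumptions of Theorem 1, suppose that $\|F_j\|\le M$ on $K$ for all $j$. Then (2) holds. More generally, if $\emptyset\ne T\subseteq S$ lies in a ball of radius $\rho$, then for every integer $k\ge1$,*

$$w(T)\le\sqrt{2\Big(\rho^2+\frac{M^2}{k\mu^2}\Big)\log\binom{m+k-1}{k}}.\tag{6}$$

*Proof* Let $\Lambda_k=\{\sigma\in\Lambda:k\sigma\in\mathbb Z^m\}$, which has $q=\binom{m+k-1}{k}$ elements. Consider the VVI with the $q$ criteria $F_\sigma$, $\sigma\in\Lambda_k$. Given $\lambda\in\Lambda$, draw $j_1,\dots,j_k$ independently from $\lambda$. The law of $(e_{j_1}+\dots+e_{j_k})/k$ is a weight for the new problem. Its scalarization is $F_\lambda$, and its disagreement is $v(\lambda)/k\le M^2/k$.

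Put $a=M^2/(k\mu^2)$ and $\psi(y)=\operatorname{dist}(y,T)^2+a$. Theorem 1 gives

$$\operatorname{vol}\{y:\psi(y)<r^2\}\le q\operatorname{vol}\{y:\|y\|^2<r^2\},\quad\forall r>0.$$

Integrating over level sets, we get, for every $\tau>0$,

$$\int e^{-\tau^2\psi(y)/2}\,dy\le q\int e^{-\tau^2\|y\|^2/2}\,dy.$$

This inequality is unchanged when $T$ is translated, so we may assume that $T\subseteq\rho\mathbb B$. The substitution $y=\gamma/\tau$ turns it into

$$\mathbb E\exp\sup_{x\in T}\Big\{\tau\langle\gamma,x\rangle-\frac{\tau^2}2\big(\|x\|^2+a\big)\Big\}\le q.$$

By Jensen's inequality, $\tau w(T)\le\log q+\tau^2(\rho^2+a)/2$. Optimizing over $\tau$ proves (6).

By the first estimate of Lemma 1, $S$ has diameter at most $M/\mu$. Taking $T=S$, $\rho=M/\mu$ and $k=1$ in (6) gives (2). □

*Remark 2* For $F_j(x)=x-e_j$ and $K=\Lambda$, we have $\mu=1$, $M=\sqrt2$ and $w(S)=(1+o(1))\sqrt{2\log m}$. Hence (2) is asymptotically optimal up to a factor of $2$.

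If $\rho\le M/\mu$ and $k=\lceil M^2/(\mu\rho)^2\rceil\le m$, then (6) gives $w(T)\le(M/\mu)\sqrt{8\log(2em/k)}$. This extends Bellec's localized estimate for convex hulls [2].

Urysohn's inequality, (2) and $\mathbb E\|\gamma\|\ge\sqrt{n/2}$ also give

$$\Big(\frac{\operatorname{vol}(\operatorname{conv}S)}{\operatorname{vol}(\mathbb B)}\Big)^{1/n}\le\frac{w(S)}{\mathbb E\|\gamma\|}\le\frac M\mu\sqrt{\frac{8\log m}{n}}.$$

For $m\ge n^2$, this is the order of the classical bound for polytopes with $m$ vertices [1, 5].

Next, we drop strong monotonicity. For $\eta>0$ and a nonempty bounded set $U\subset\mathbb R^n$, let $J_\eta(U)$ be the set of solutions of the problems

$$\mathrm{VI}\big(K,\ x\mapsto x-u+\eta F_\lambda(x)\big),\qquad u\in U,\ \lambda\in\Lambda.$$

These are the points reached from $U$ by one proximal step with an arbitrary weight.

**Theorem 3** *Let $F_1,\dots,F_m$ be continuous and monotone on $K$, with $\|F_j\|\le M_j\le M$ on $K$. Then*

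$$w(J_\eta(U))\le w(U)+\eta M\sqrt{2\log m},\tag{7}$$

*and the constant $\sqrt2$ cannot be decreased. Moreover, whatever the value of $m$,*

$$w(J_\eta(U))\le w(U)+3\eta\max_jM_j\sqrt{\log(j+1)}.\tag{8}$$

*Proof* Let $T\subseteq J_\eta(U)$ be finite, and let $X=X(\gamma)$ maximize $\langle\gamma,x\rangle$ over $T$. Let $b$ be monotone on $T$ and $\tau>0$. We apply Lemma 4 to $\tau b$, with $c=0$ and with $\phi$ the standard Gaussian density. This gives

$$\mathbb E\exp\Big(-\tau\langle\gamma,b(X)\rangle-\frac{\tau^2}2\|b(X)\|^2\Big)\le1.\tag{9}$$

Using Jensen's inequality and letting $\tau\downarrow0$, we also get $\mathbb E\langle\gamma,b(X)\rangle\ge0$.

For each $x\in T$, fix $u^x\in U$ and $\lambda^x\in\Lambda$ that produce $x$, and put

$$\nu(x):=u^x-x-\eta F_{\lambda^x}(x).$$

As in the proof of Theorem 1, the variational inequalities show that $\nu$ is monotone on $T$. With $Z_j:=-\langle\gamma,F_j(X)\rangle$, it follows that

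$$
\begin{aligned}
w(U)\ge\mathbb E\langle\gamma,u^X\rangle&=w(T)+\mathbb E\langle\gamma,\nu(X)\rangle-\eta\,\mathbb E\sum_j\lambda^X_jZ_j\\
&\ge w(T)-\eta\,\mathbb E\max_jZ_j.
\end{aligned}
$$

By (9) with $b=F_j$, we have $\mathbb Ee^{\tau Z_j}\le e^{\tau^2M_j^2/2}$. Lemma 2(ii) now gives (7), after taking the supremum over $T$.

Let $A=\max_jM_j\sqrt{\log(j+1)}$, which we may assume positive. For $s\ge2$, Lemma 2(ii) gives

$$\mathbb P\big(\max_jZ_j\ge sA\big)\le\sum_{j\ge1}(j+1)^{-s^2/2}\le2^{2-s^2/2}\le2^{-2(s-2)}.$$

Integrating over $s$, we get $\mathbb E\max_jZ_j\le3A$, and (8) follows.

Finally, take $K=\mathbb R^m$, $U=\{0\}$ and $F_j\equiv-Me_j$. Then $w(J_\eta(U))=\eta M\,\mathbb E\max_j\gamma_j=(1+o(1))\eta M\sqrt{2\log m}$. □

With $U=\{0\}$ and $\eta=1/\mu$, Theorem 3 shows that the VVI with the regularized criteria $\mu x+F_j(x)$ has a solution set of width at most $(M/\mu)\sqrt{2\log m}$. This is exactly the usual bound for constant mappings $F_j$.

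*Remark 3* Two natural approaches do not give (2).

(i) Maurey's sampling argument [17] and Lemma 1 give $\varepsilon$-nets of $S$ whose cardinality has logarithm $O(\varepsilon^{-2}\log m)$ when $M=\mu=1$. The unit ball of weak $\ell_1$ in $\mathbb R^m$ has nets of this size too, but its width is of order $(\log m)^{3/2}$.

(ii) One could apply Lemma 2(i) if there were vectors $a_j$ of norm $O(M/\mu)$ with

$$\|x(\lambda)-x(\lambda')\|\le\Big\|\sum_j(\lambda_j-\lambda'_j)a_j\Big\|,\quad\forall\lambda,\lambda'\in\Lambda.\tag{10}$$

Such vectors need not exist, even for gradient mappings. Let $m\ge4$ be even. For each $s\in\{-1,1\}^m$ with $\sum_js_j=0$, choose $p_s$ in the relative interior of $\Lambda$ with $\langle s,p_s\rangle=0$, all these points being distinct. On $\mathbb R^m\times\mathbb R$, let $h_j$ be a mollification, at a sufficiently small scale, of the convex function

$$(u,t)\mapsto\max_s\big\{\langle p_s,u\rangle-\|p_s\|^2/2-s_jt\big\}.$$

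Put $F_j(u,t)=(u-2e_j,t)+\nabla h_j(u,t)$ and $K=2\mathbb B$, so that $\mu=1$ and $M\le6$. Near $(p_s,0)$ only the term $s$ is active. Hence $x(\lambda)=(2\lambda-p_s,\langle s,\lambda\rangle)$ for $\lambda$ near $p_s$. Varying $\lambda$ in the direction $s$, we see that (10) forces $\|\sum_js_ja_j\|\ge m$. Averaging the squares over $s$ gives $m^2\le\frac m{m-1}\sum_j\|a_j\|^2$. Thus $\max_j\|a_j\|\ge\sqrt{m-1}$.

## 4 Convergence analysis

We now turn to the SVVI. Under assumption (a), let $x(\lambda,\xi)$ be the solution of $\mathrm{VI}(K,F_\lambda(\cdot,\xi))$, and define

$$T_N:=\big\{\big(x(\lambda,\xi_1),\dots,x(\lambda,\xi_N)\big):\lambda\in\Lambda\big\}\subset\mathbb R^{nN}.$$

No Lipschitz condition on the criteria is needed in this section.

**Lemma 5** *Suppose that assumptions* (a) *and* (b) *hold. Then $\mathbb E[w(T_N)]\le2(M/\mu)\sqrt{N\log m}$.*

*Proof* Fix the sample. A scalar variational inequality on $K^N$ with a blockwise mapping splits into $N$ problems on $K$. Hence $T_N$ is the solution set of the VVI on $K^N$ with the $m$ criteria

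$$(x_1,\dots,x_N)\mapsto\big(F_j(x_1,\xi_1),\dots,F_j(x_N,\xi_N)\big).$$

These are $\mu$-strongly monotone and bounded by $(\sum_i\kappa^2(\xi_i))^{1/2}$, whose expectation is at most $M\sqrt N$. The conclusion follows from (2). □

### 4.1 Convergence of optimal weights

Let $\ell(x,\xi)$ be a cost that is $1$-Lipschitz in $x\in K$ and integrable in $\xi$. For example, $\ell$ may be the distance to an observed equilibrium, or a cost assigned by a planner. The best weight minimizes $\varphi$, and its SAA counterpart minimizes $\varphi_N$, where

$$\varphi(\lambda):=\mathbb E[\ell(x(\lambda,\xi),\xi)],\qquad\varphi_N(\lambda):=\frac1N\sum_{i=1}^N\ell(x(\lambda,\xi_i),\xi_i).$$

**Theorem 4** *Suppose that assumptions* (a) *and* (b) *hold, and let $\lambda^N$ minimize $\varphi_N$ over $\Lambda$. Then*

$$\mathbb E[\varphi(\lambda^N)]-\min_\Lambda\varphi\le\mathbb E\sup_\Lambda(\varphi-\varphi_N)\le\frac{6M}\mu\sqrt{\frac{\log m}N}.$$

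*Proof* If $\lambda^*$ minimizes $\varphi$, then $\varphi(\lambda^N)\le\sup_\Lambda(\varphi-\varphi_N)+\varphi_N(\lambda^*)$. Taking expectations proves the first inequality.

For a fixed sample, the mapping $(x_1,\dots,x_N)\mapsto(\ell(x_i,\xi_i))_{i\le N}$ is $1$-Lipschitz. We use the standard vector contraction argument (cf. [16]). By items (iv) and (i) of Lemma 2,

$$\mathbb E\sup_\Lambda(\varphi-\varphi_N)\le\frac{\sqrt{2\pi}}N\,\mathbb E[w(T_N)].$$

Lemma 5 and $2\sqrt{2\pi}<6$ give the second inequality. □

The order $\sqrt{\log m/N}$ is the one known for convex aggregation of many fixed predictors [20]. Here the mappings are averaged, and the resulting prediction is a nonlinear function of the weights.

### 4.2 Convergence of the expected residual

Consider the following expected residual model, in which $x$ is unconstrained:

$$\min_{x\in\mathbb R^n,\ \lambda\in\Lambda}\ \theta(x,\lambda):=\mathbb E\big[\|x-x(\lambda,\xi)\|^2\big].\tag{11}$$

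If the criteria are uniformly Lipschitz and strongly monotone on $\mathbb R^n$, this residual is bounded above and below by constant multiples of the D-gap function [6, 26]. Let $\theta_N$ be the sample average corresponding to $\theta$.

**Theorem 5** *Suppose that assumptions* (a) *and* (b) *hold, and let $(x^N,\lambda^N)$ minimize $\theta_N$ over $\mathbb R^n\times\Lambda$. Then*

$$\mathbb E[\theta(x^N,\lambda^N)]-\min\theta\le C\frac{M^2}{\mu^2}\sqrt{\frac{\log m}N}.$$

*Proof* The mapping $\bar F_1$ is $\mu$-strongly monotone and bounded by $M$. Hence $K$ has diameter at most $D:=2M/\mu$, and after a translation $K\subseteq D\mathbb B$. The point $x^N$ is the average of the points $x(\lambda^N,\xi_i)$, so it belongs to $K$. As in the proof of Theorem 4, it suffices to bound $\mathbb E\sup_{K\times\Lambda}(\theta-\theta_N)$.

Write $\Delta f=\mathbb Ef(\xi)-N^{-1}\sum_if(\xi_i)$. Expanding the square, we have for $x\in K$

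$$(\theta-\theta_N)(x,\lambda)\le\Delta\big(\|x(\lambda,\cdot)\|^2\big)+2D\,\|\Delta x(\lambda,\cdot)\|.$$

The function $\|\cdot\|^2$ is $2D$-Lipschitz on $K$. By Theorem 4, the expected supremum of the first term is at most $12D(M/\mu)\sqrt{\log m/N}$.

For the second term, we use Lemma 2(iv) and then Lemma 3 with $q=1$, $T=T_N$, $f_{i1}(x_1,\dots,x_N)=x_i$, $A=D\sqrt N$ and $B=1$. This yields

$$\mathbb E\sup_\lambda\|\Delta x(\lambda,\cdot)\|\le\frac CN\big(D\sqrt N+\mathbb E[w(T_N)]\big).$$

Lemma 5 and $m\ge2$ complete the proof. □

## 5 EV formulation and its sample complexity

The EV formulation is problem (1) with the criteria $\bar F_j$. Its SAA problem has the criteria $F_j^N:=N^{-1}\sum_iF_j(\cdot,\xi_i)$.

**Lemma 6** *Suppose that assumptions* (b) *and* (c) *hold. For every nonempty compact set $T\subseteq K$ that does not depend on the sample,*

$$\mathbb E\sup_{\lambda\in\Lambda,\ x\in T}\|F^N_\lambda(x)-\bar F_\lambda(x)\|\le\frac C{\sqrt N}\big(M\sqrt{\log m}+L\,w(T)\big).$$

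*Proof* By convexity of the norm, the supremum over $\lambda$ is attained at a vertex of $\Lambda$. Apply Lemma 2(iv) to the centered functions $F_j(x,\cdot)-\bar F_j(x)$. Conditionally on the sample, apply Lemma 3 with $f_{ij}=F_j(\cdot,\xi_i)-\bar F_j$ and

$$A^2=\sum_i(\kappa(\xi_i)+M)^2,\qquad B^2=\sum_iL^2(\xi_i).$$

Since $\mathbb EA\le2M\sqrt N$ and $\mathbb EB\le L\sqrt N$, the conclusion follows. □

Under assumption (a), let $\bar x(\lambda)$ and $x^N(\lambda)$ solve $\mathrm{VI}(K,\bar F_\lambda)$ and $\mathrm{VI}(K,F^N_\lambda)$, respectively.

**Theorem 6** *Suppose that assumptions* (a), (b) *and* (c) *hold. Then*

$$\mathbb E\sup_{\lambda\in\Lambda}\|x^N(\lambda)-\bar x(\lambda)\|\le C\frac M\mu\Big(1+\frac L\mu\Big)\sqrt{\frac{\log m}N}.$$

*The same bound holds for the expected Hausdorff distance between the solution sets of the EV and SAA problems.*

*Proof* By Lemma 1,

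$$\mu\|x^N(\lambda)-\bar x(\lambda)\|\le\|F^N_\lambda(\bar x(\lambda))-\bar F_\lambda(\bar x(\lambda))\|.$$

The set $T=\bar x(\Lambda)$ is compact, and $w(T)\le2(M/\mu)\sqrt{\log m}$ by Theorem 2. Lemma 6 gives the estimate. The Hausdorff distance is at most the supremum that has just been bounded. □

Thus $O\big((M/(\mu\varepsilon))^2(1+L/\mu)^2\log m\big)$ observations determine all solutions with expected uniform error at most $\varepsilon$, in any dimension.

Without strong monotonicity, we can still control all proximal trajectories. Fix $x_0\in K$ and step sizes $\eta_1,\dots,\eta_p>0$ with sum $\tau$. For weights $\lambda^1,\dots,\lambda^p\in\Lambda$, let $x_k$ solve

$$\mathrm{VI}\big(K,\ x\mapsto x-x_{k-1}+\eta_k\bar F_{\lambda^k}(x)\big).$$

Define $x_k^N$ in the same way, with $F^N$ in place of $\bar F$, the same weights, and $x^N_0=x_0$.

**Theorem 7** *Suppose that every $F_j(\cdot,\xi)$ is monotone on $K$ and that assumptions* (b) *and* (c) *hold. Then*

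$$\mathbb E\sup_{\lambda^1,\dots,\lambda^p\in\Lambda}\ \max_{k\le p}\|x^N_k-x_k\|\le C\tau M(1+\tau L)\sqrt{\frac{\log m}N}.$$

*Proof* Let $R_k$ be the compact set of all possible values of $x_k$. Then $R_0=\{x_0\}$ and $R_k=J_{\eta_k}(R_{k-1})$ for the criteria $\bar F_j$. By induction, (7) gives $w(R_k)\le\tau M\sqrt{2\log m}$. By Lemma 1,

$$\|x^N_k-x_k\|\le\|x^N_{k-1}-x_{k-1}\|+\eta_k\sup_{\lambda\in\Lambda,\ x\in R_k}\|F^N_\lambda(x)-\bar F_\lambda(x)\|.$$

We sum over $k$ and apply Lemma 6 to each $R_k$. □

The bound depends on the steps only through $\tau$. Since it is uniform over the weights, they may be chosen adaptively from the same sample.

Finally, we show that the dependence on $m$ and $N$ in Theorems 4 and 6 is optimal.

**Proposition 1** *Let $m\ge2$, $N\ge1$ and $\delta=\min\{1,\sqrt{\log m/(2N)}\}$. There is a family of problems satisfying* (a)–(c) *with $\mu=1$, $M=2$ and $L=0$, and a $1$-Lipschitz cost $\ell$, such that:*

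(i) *every estimator $\hat\lambda$ has $\mathbb E[\varphi(\hat\lambda)]-\min\varphi\ge\delta/14$ for some member of the family;*

(ii) *every estimator $\hat x(\cdot)$ has $\mathbb E\sup_\lambda\|\hat x(\lambda)-\bar x(\lambda)\|\ge\delta/14$ for some member of the family.*

*Proof* We use the classical problem of finding one biased coin among $m$. Let $K=[-1,1]$, $\xi=(s_1,\dots,s_m)\in\{-1,1\}^m$, $F_j(x,\xi)=x-s_j$ and $\ell(x,\xi)=x$. Let $P_0$ be the uniform law, and let $P_j$ have density $1-\delta s_j$ with respect to $P_0$. Under $P_j$, we have $\varphi(\lambda)=\bar x(\lambda)=-\delta\lambda_j$.

Let $\hat\jmath$ be an index maximizing $\hat\lambda_k$ in case (i), and an index minimizing $\hat x(e_k)$ in case (ii). Under $P_j$, the error is at least $\delta/2$ whenever $\hat\jmath\ne j$. Choose $j$ with $P_0^{\otimes N}(\hat\jmath=j)\le1/m$. By the Cauchy–Schwarz inequality,

$$P_j^{\otimes N}(\hat\jmath=j)\le(1+\delta^2)^{N/2}m^{-1/2}\le m^{-1/4}<0.85.$$

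Hence the expected error is at least $0.075\,\delta\ge\delta/14$. □

## 6 Concluding remarks

We have proved a sharp volume inequality for the solution set of a strongly monotone VVI. For bounded criteria, it shows that the Gaussian width of this set obeys the same bound, up to an absolute factor, as that of the convex hull of $m$ points. For proximal steps of bounded monotone criteria, the corresponding inequality holds with the optimal constant. Under the assumptions of Sects. 4 and 5, these results give SAA rates that are independent of the dimension and logarithmic in the number of criteria.

The following questions remain open:

(i) What is the best constant in (2), and when does equality hold in (4)?

(ii) Can $M\sqrt{\log m}$ in (2) be replaced, up to a constant, by Talagrand's $\gamma_2$ functional of the family of criteria in the uniform norm on $K$?

(iii) The SAA problems in Sect. 4 are nonconvex in $\lambda$ in general. When can their statistical accuracy be attained by an efficient algorithm?
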